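\documentclass[10pt]{article}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Lor}{\mathcal{L}or}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{Consistency of Principal Component Analysis for Zero-Inflated Lorenz Curves via Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Aletti and Bongiorno embedded the Lorenz curves of zero-inflated probability measures in $\R\times C([0,1])$ and proved that the modes of variation computed from estimated curves are consistent, almost surely and in $L^2(\PP)$, for the uniform norms of both spaces. This paper gives a short, self-contained proof of their theorem. A mode of variation is written as a weighted mean of the data, which shows that its error is at most a constant times the mean-square distance between any coupling of the population law and the empirical one. The inverse embedding is shown to be $1$-Lipschitz. One coupling and the law of large numbers for real random variables then give both kinds of convergence, in both spaces, for observed and estimated curves at once. Second moments suffice where fourth moments were assumed.
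\end{abstract}

\paragraph{keywords.}
Lorenz curves, functional data analysis, modes of variation, coupling, Wasserstein distance

\section{Introduction}

A probability measure on $[0,+\infty)$ is called zero-inflated when it has the form
\begin{equation}\label{eq:measure}
\Gamma=\pi\delta_0+(1-\pi)\lambda,\qquad \pi\in(0,1),
\end{equation}
with $\lambda$ an absolutely continuous probability measure. Rainfall amounts, medical costs and export values are common examples. When many such measures are available, say one for each country, it is natural to ask for the main directions in which they differ.

Since measures do not form a vector space, Functional Principal Component Analysis (FPCA) is usually preceded by a transformation. \citet{hron} and \citet{pm} transform densities, and \citet{bg} transform Lorenz curves (LCs). The starting point here is the work of \citet{ab}, who treat the measures \eqref{eq:measure} through a bijection $\psi$ from a class of LCs onto $\B=\R\times C([0,1])$. Their main statistical theorem (Proposition~7 there, with Proposition~6 for fully observed curves) says that the estimated modes of variation converge a.s.\ and in $L^2(\PP)$, both in $\B$ and, after applying $\psi^{-1}$, uniformly as LCs.

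Their proof follows the classical route through the estimation of the covariance \citep{dpr,bosq}. Laws of large numbers in Banach spaces give uniform convergence of the covariance kernels. Perturbation bounds give convergence of the eigenfunctions in a Hilbert norm, the eigen-equation makes this uniform, and a separate uniform integrability argument gives convergence in $L^2(\PP)$. The argument is run for the observed curves and then again for the estimated ones. \citet[Proposition~1]{hw} condense the passage from kernels to eigenfunctions into one inequality; see also \citet{lh}. That inequality takes the uniform error of the kernel as its input and has the estimated eigenvalue in a denominator, so the first and last steps are still needed.

The aim of this paper is to replace these steps by two deterministic inequalities,
\begin{equation}\label{eq:chain}
\|\psi^{-1}(\wh m)-\psi^{-1}(m)\|_\infty\ \le\ \|\wh m-m\|_\B\ \le\ C\,\big(\E\|\wh\zeta-\zeta\|_\B^2\big)^{1/2}.
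\end{equation}
Here $m$ and $\wh m$ are corresponding modes of any two square integrable random elements $\zeta$ and $\wh\zeta$ of $\B$, and $C$ does not depend on $\wh\zeta$. It remains to give $\zeta$ the population law and $\wh\zeta$ the empirical law of the estimated curves, and to couple them closely. No covariance has to be estimated. Moreover, \eqref{eq:chain} is linear and holds for errors of any size, so a.s.\ and $L^2(\PP)$ convergence are read off the same bound. Beyond basic integration theory, the proof uses only the scalar strong law of large numbers and the spectral theorem for compact operators with its min--max formula.

Several ingredients come from earlier work. The representation of an eigenfunction as a weighted average of the data is the classical duality of PCA, used for functional data by \citet{ku} and \citet{bhk}; it also underlies the uniform integrability bound of \citet{ab}. Comparing spectral decompositions on the space of a coupling is done for multidimensional scaling by \citet{kst} and \citet{lm}, and \citet{et} use the Wasserstein distance to control finite-dimensional PCA. The perturbation step is Weyl's inequality followed by a residual argument of the kind in \citet{dk} and \citet{wedin}. Coupling an empirical measure to its limit through a finite partition is standard; see, e.g., \citet{blg}. What is added here is the pair of inequalities \eqref{eq:chain} and the proof they provide. Rates of convergence, for which the kernel approach is better suited, are not pursued.

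Section~\ref{sec:prelim} fixes the class of curves and Section~\ref{sec:psi} treats the embedding. Section~\ref{sec:modes} states the stability inequality and the consistency theorem. The proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries on LCs}\label{sec:prelim}

If $\Gamma$ has finite mean and quantile function $Q$, its LC is $L(p)=\int_0^pQ\big/\int_0^1Q$ for $p\in[0,1]$. The atom in \eqref{eq:measure} makes $L$ vanish on $[0,\pi]$.

\begin{definition}
The class $\Lor$ consists of the functions $L:[0,1]\to[0,1]$ such that, for some $\pi\in(0,1)$,
\begin{itemize}
\item[$(\mathrm L_1)$] $L=0$ on $[0,\pi]$ and $L(1)=1$;
\item[$(\mathrm L_2)$] the restriction of $L$ to $[\pi,1]$ is of class $C^2$, with $L'>0$ and $L''>0$.
\end{itemize}
\end{definition}

Derivatives at endpoints are one-sided. This is the class of \citet{ab}, with the continuity of $L''$ made explicit. By \eqref{eq:derivatives} below, that continuity is necessary for their map $\psi$ to take values in $\B$.

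\section{About the Embedding $\psi$}\label{sec:psi}

The construction in this section, and the fact that it is bijective, are due to \citet{ab}; a short verification is included for completeness. The new point is the Lipschitz bound \eqref{eq:lip}.

\subsection{The perspective $\varphi$}

The maps
\[
\varphi(p,y)=\frac{(y,\;p-y)}{1-p+y},\qquad \varphi^{-1}(x,v)=\frac{(x+v,\;x)}{1+v}
\]
are mutually inverse bijections between the half-planes $\{1-p+y>0\}$ and $\{1+v>0\}$.

\begin{proposition}\label{pro:persp}
For $L\in\Lor$, the map $\varphi$ carries the graph of $L$ over $[\pi,1]$ onto the graph of a function $\ell$ on $[0,1]$ with $\ell(0)=\pi/(1-\pi)$. The correspondence $L\mapsto\ell$ is a bijection from $\Lor$ onto
\[
\mathcal C=\{\ell\in C^2([0,1]):\ \ell(0)>0,\ \ell(1)=0,\ \ell''<0\}.
\]
\end{proposition}

\subsection{The bijection $\psi$ and its inverse}

Give $\B=\R\times C([0,1])$ the norm $\|(b,g)\|_\B=|b|+\|g\|_\infty$, and set $\psi(L)=(\ln\ell(0),\ln(-\ell''))$.

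\begin{proposition}\label{pro:psi}
The map $\psi:\Lor\to\B$ is a bijection, and
\begin{equation}\label{eq:lip}
\|\psi^{-1}(\wh z)-\psi^{-1}(z)\|_\infty\le\|\wh z-z\|_\B\qquad\text{for all }z,\wh z\in\B.
\end{equation}
\end{proposition}

\section{Modes of Variation and Asymptotics}\label{sec:modes}

FPCA is performed in the Hilbert space $\Hs=\R\times L^2([0,1])$, which contains $\B$ and satisfies $\|\cdot\|_\Hs\le\|\cdot\|_\B$. A random LC is a curve $L$ such that $\xi=\psi(L)$ is a random element of $\B$. It makes no difference whether measurability refers to $\B$ or to $\Hs$, because point evaluations are limits of local averages. Expectations in $\B$ are Bochner integrals. The symbol $\|\cdot\|_2$ denotes $(\E|\cdot|^2)^{1/2}$ for real random variables and $(\E\|\cdot\|_\B^2)^{1/2}$ for random elements of $\B$.

\subsection{Covariance Structure and Modes as Weighted Means}

Let $\|\zeta\|_2<\infty$ and $\mu=\E\zeta$. The covariance operator $\Sigma v=\E[\langle\zeta-\mu,v\rangle_\Hs(\zeta-\mu)]$ is self-adjoint, non-negative and compact on $\Hs$. List its positive eigenvalues with multiplicity as $\alpha_1\ge\alpha_2\ge\cdots$, continuing with zeros if there are finitely many. They satisfy the min--max formula \citep[Section~4.2]{he}
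\begin{equation}\label{eq:minmax}
\alpha_j=\max_{\dim V=j}\ \min_{v\in V,\ \|v\|_\Hs=1}\langle\Sigma v,v\rangle_\Hs .
\end{equation}
Let $\nu_j$ be a unit eigenvector for $\alpha_j$, and let $\delta_j=\min\{\alpha_{j-1}-\alpha_j,\alpha_j-\alpha_{j+1}\}$ with $\alpha_0=\infty$. Note that $\delta_j\le\alpha_j$. The $j$-th mode of variation and the corresponding LC are
\[
m_j^k=\mu+k\sqrt{\alpha_j}\,\nu_j,\qquad M_j^k=\psi^{-1}(m_j^k),
\]
where $k\in\R$ absorbs the customary sign $\pm$.

Consider the standardized score $u_j=\langle\zeta-\mu,\nu_j\rangle_\Hs/\sqrt{\alpha_j}$, with $u_j=0$ if $\alpha_j=0$. Then $\E u_j=0$ and $\|u_j\|_2\le1$, and the equation $\Sigma\nu_j=\alpha_j\nu_j$ gives $\E[u_j\zeta]=\sqrt{\alpha_j}\,\nu_j$. A mode is therefore a weighted mean:
\begin{equation}\label{eq:weighted}
m_j^k=\E[(1+ku_j)\,\zeta].
\end{equation}
In particular $m_j^k\in\B$, so $M_j^k$ is well defined, and $\nu_j\in\B$ if $\alpha_j>0$. The use of \eqref{eq:weighted} is that the weights are real numbers. To control a mode in the uniform norm, it is enough to control its weights in mean square.

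\begin{proposition}\label{pro:stability}
Let $\zeta$ and $\wh\zeta$ be square integrable random elements of $\B$ on one probability space, and mark the quantities belonging to $\wh\zeta$ with a hat. Suppose that $\delta_j>0$ and that the sign of $\wh\nu_j$ is chosen so that $\langle\wh\nu_j,\nu_j\rangle_\Hs\ge0$. Put $d=\|\wh\zeta-\zeta\|_2$ and $\sigma=\|\zeta-\mu\|_2$. Then
\[
\big|\wh\alpha_j^{1/2}-\alpha_j^{1/2}\big|\le d,\qquad
\|\wh\nu_j-\nu_j\|_\Hs\le\frac{6\sigma}{\delta_j}\,d,\qquad
\|\wh m_j^k-m_j^k\|_\B\le C\,d,
\]
where $C=1+|k|+8|k|\sigma^3/(\delta_j\sqrt{\alpha_j})$.
\end{proposition}

Nothing is assumed about the spectrum of $\wh\Sigma$: the eigenvalue $\wh\alpha_j$ may be multiple or zero. Since the left-hand sides depend only on the two laws, $d$ can be replaced by their $2$-Wasserstein distance.

\subsection{Consistency under Double Stochasticity}

Let $L_1,L_2,\ldots$ be i.i.d.\ copies of a random LC $L$, and put $\xi_i=\psi(L_i)$. In this subsection $\mu,\alpha_j,\nu_j,\delta_j,m_j^k,M_j^k$ refer to $\xi=\psi(L)$. For each $n$, let $\wh L_{n,1},\ldots,\wh L_{n,n}$ be random LCs that estimate $L_1,\ldots,L_n$, with arbitrary dependence. Write
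\[
\wh\xi_i=\psi(\wh L_{n,i}),\qquad D_n=\frac1n\sum_{i=1}^n\|\wh\xi_i-\xi_i\|_\B^2 .
\]
The estimators $\wh\mu_n,\wh\alpha_{j,n},\wh\nu_{j,n},\wh m_{j,n}^k,\wh M_{j,n}^k$ are the quantities of the previous subsection for the empirical law of $\wh\xi_1,\ldots,\wh\xi_n$. As usual, $\wh\nu_{j,n}$ is chosen measurably and with $\langle\wh\nu_{j,n},\nu_j\rangle_\Hs\ge0$. Fix $j\ge1$ and $k\in\R$, and consider the following assumptions.
\begin{itemize}
\item[\textbf{(A-1)}] $\E\|\xi\|_\B^2<\infty$ and $\delta_j>0$.
\item[\textbf{(A-2)}] $D_n\to0$ a.s.
\item[\textbf{(A-3)}] $\E D_n\to0$.
\end{itemize}

\begin{theorem}\label{thm:main}
Under \textup{(A-1)} and \textup{(A-2)}, as $n\to\infty$,
\[
\|\wh m_{j,n}^k-m_j^k\|_\B\to0,\qquad\|\wh M_{j,n}^k-M_j^k\|_\infty\to0\qquad\text{a.s.}
\]
Under \textup{(A-1)} and \textup{(A-3)}, as $n\to\infty$,
\[
\E\|\wh m_{j,n}^k-m_j^k\|_\B^2\to0,\qquad\E\|\wh M_{j,n}^k-M_j^k\|_\infty^2\to0 .
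\]
\end{theorem}

\begin{remark}\label{rem:full}
Theorem~\ref{thm:main} contains Proposition~7 of \citet{ab}. The hypotheses there include $\delta_j>0$, (A-2), $\E\|\xi\|_\B^4<\infty$ and $\sup_{n}\max_{i\le n}\E\|\wh\xi_i\|_\B^4<\infty$. Thus (A-1) holds, and $\sup_n\E D_n^2<\infty$ by Jensen's inequality. Then (A-3) follows from
\[
\E D_n\le\eta+\big(\E D_n^2\cdot\PP(D_n>\eta)\big)^{1/2},\qquad\eta>0.
\]
Their Proposition~6, on fully observed curves, is the case $D_n=0$.
\end{remark}

\begin{remark}
The proof applies to all three bounds of Proposition~\ref{pro:stability}. Hence, under (A-1)--(A-3), $\wh\mu_n\to\mu$ in $\B$, $\wh\alpha_{j,n}^{1/2}\to\alpha_j^{1/2}$ and $\wh\nu_{j,n}\to\nu_j$ in $\Hs$, both a.s.\ and in $L^2(\PP)$. Dividing $\wh m_{j,n}^1-\wh\mu_n$ by $\wh\alpha_{j,n}^{1/2}$ shows that $\wh\nu_{j,n}\to\nu_j$ a.s.\ in $\B$ as well. If $\delta_1,\ldots,\delta_J>0$ and $\wh\xi_i\to\xi_i$ a.s.\ for a fixed $i$, the Karhunen--Lo\`eve reconstruction
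\[
\wh\mu_n+\sum_{j\le J}\langle\wh\xi_i-\wh\mu_n,\wh\nu_{j,n}\rangle_\Hs\,\wh\nu_{j,n}
\]
therefore converges a.s.\ in $\B$ to its population version. By \eqref{eq:lip}, the corresponding LCs converge uniformly.
\end{remark}

\appendix

\section{Appendix: Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{pro:persp}]
Let $L\in C^2([\pi,1])$ satisfy $L(\pi)=0$, $L(1)=1$ and $L'>0$. The functions $w=1-p+L$ and $N=L+(1-p)L'$ are positive on $[\pi,1]$. The abscissa $x=L/w$ of $\varphi(p,L(p))$ has derivative $N/w^2>0$ and runs from $0$ to $1$. So the ordinate $(p-L)/w$ is a $C^2$ function $\ell$ of $x\in[0,1]$, with $\ell(0)=\pi/(1-\pi)$ and $\ell(1)=0$. The chain rule gives
\begin{equation}\label{eq:derivatives}
\ell'(x)=\frac{1-L'}{N},\qquad \ell''(x)=-\frac{w^3}{N^3}\,L''.
\end{equation}
Hence $\ell\in\mathcal C$ if and only if $L''>0$.

Conversely, let $\ell\in\mathcal C$, so that $\ell\ge0$ by concavity. Along the curve $(p,y)=\varphi^{-1}(x,\ell(x))$,
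\[
\frac{dp}{dx}=\frac{1+\ell+(1-x)\ell'}{(1+\ell)^2},\qquad\frac{dy}{dx}=\frac{1+\ell-x\ell'}{(1+\ell)^2}.
\]
Since $\ell$ lies below its tangents, the numerators are at least $1+\ell(1)$ and $1+\ell(0)$, respectively. The curve is thus the graph of a $C^2$ function $L$ on $[\pi,1]$, where $\pi=\ell(0)/(1+\ell(0))$, with $L(\pi)=0$, $L(1)=1$ and $L'>0$. By \eqref{eq:derivatives}, $L''>0$. Extending $L$ by zero gives the unique preimage of $\ell$ in $\Lor$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:psi}]
For $z=(b,g)\in\B$, the problem $\ell''=-e^g$, $\ell(0)=e^b$, $\ell(1)=0$ has the unique solution
\begin{equation}\label{eq:green}
\ell(x)=e^b(1-x)+\int_0^1\min\{t(1-x),(1-t)x\}\,e^{g(t)}\,dt .
\end{equation}
Together with Proposition~\ref{pro:persp}, this shows that $\psi$ is a bijection.

Fix $p\in[0,1]$ and define the non-negative, non-decreasing function
\[
h_z(y)=e^b(1-p)+\int_0^1\min\{t(1-p),(1-t)y\}\,e^{g(t)}\,dt,\qquad y\ge0 .
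\]
The value $y=\psi^{-1}(z)(p)$ satisfies
\begin{equation}\label{eq:implicit}
p-y\le h_z(y),\qquad\text{with equality if }y>0.
\end{equation}
Indeed, if $p\ge\pi$, put $w=1-p+y$ and $x=y/w$. Then $w(1-x)=1-p$ and $w\ell(x)=p-y$, so multiplying \eqref{eq:green} by $w$ gives equality. If $p<\pi$, then $y=0$ and $p/(1-p)<\pi/(1-\pi)=e^b$, which gives the inequality.

Now let $\wh y=\psi^{-1}(\wh z)(p)$ and $r=\|\wh z-z\|_\B$, and note that $h_{\wh z}\ge e^{-r}h_z$. If $\wh y>y$, then \eqref{eq:implicit} yields
\[
p-\wh y=h_{\wh z}(\wh y)\ge e^{-r}h_z(y)\ge e^{-r}(p-y).
\]
Hence $\wh y-y\le(1-e^{-r})(p-y)\le r$. Exchanging $z$ and $\wh z$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:stability}]
Drop the indices $j,k$ and put $s=\alpha^{1/2}$, $\wh s=\wh\alpha^{1/2}$. Let $Tv=\langle\zeta-\mu,v\rangle_\Hs$, an operator from $\Hs$ to the square integrable real random variables, and define $\wh T$ likewise. The adjoint is $T^*a=\E[a(\zeta-\mu)]$. Thus $\Sigma=T^*T$, and the standardized scores satisfy
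\begin{equation}\label{eq:duality}
T\nu=su,\qquad \wh T\wh\nu=\wh s\,\wh u,\qquad \wh T^*\wh u=\wh s\,\wh\nu .
\end{equation}
This includes the case $\wh s=0$, because $\|\wh T\wh\nu\|_2=\wh s$.

\smallskip\noindent\underline{FIRST STEP.}
Clearly $s\le\|T\|\le\sigma$. Also $\|\wh T-T\|\le d$, since $(\wh T-T)v$ is the centred version of $\langle\wh\zeta-\zeta,v\rangle_\Hs$. By \eqref{eq:minmax}, $s=\max_V\min_v\|Tv\|_2$, and similarly for $\wh s$, so $|\wh s-s|\le d$. Replacing $\wh T,\wh s$ by $T,s$ in the last two identities of \eqref{eq:duality} therefore gives
\begin{equation}\label{eq:residuals}
\|T\wh\nu-s\wh u\|_2\le2d,\qquad\|T^*\wh u-s\wh\nu\|_\Hs\le2d .
\end{equation}

\smallskip\noindent\underline{SECOND STEP.}
By \eqref{eq:residuals}, the vector
\[
(\Sigma-\alpha)\wh\nu=T^*(T\wh\nu-s\wh u)+s\,(T^*\wh u-s\wh\nu)
\]
has norm at most $4\sigma d$. The operator $\Sigma-\alpha$ annihilates $\nu$ and, by the spectral theorem, multiplies norms on $\nu^\perp$ by at least $\delta$. With $c=\langle\wh\nu,\nu\rangle_\Hs\in[0,1]$, it follows that
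\[
\|\wh\nu-\nu\|_\Hs^2=2(1-c)\le2(1-c^2)\le2(4\sigma d/\delta)^2\le(6\sigma d/\delta)^2 .
\]

\smallskip\noindent\underline{THIRD STEP.}
Since $s(\wh u-u)=T(\wh\nu-\nu)-(T\wh\nu-s\wh u)$ and $\delta\le\alpha\le\sigma^2$,
\[
s\,\|\wh u-u\|_2\le6\sigma^2d/\delta+2d\le8\sigma^2d/\delta .
\]
By \eqref{eq:weighted} and $\E(\wh u-u)=0$,
\[
\wh m-m=\E\big[(1+k\wh u)(\wh\zeta-\zeta)\big]+k\,\E\big[(\wh u-u)(\zeta-\mu)\big].
\]
The Cauchy--Schwarz inequality now gives $\|\wh m-m\|_\B\le(1+|k|)\,d+|k|\,\sigma\|\wh u-u\|_2\le Cd$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\varepsilon>0$. There is a Borel map $f:\B\to\B$ with finite range $Z$ such that $\|\xi-f(\xi)\|_2\le\varepsilon$. To obtain it, take a dense sequence $z_1=0,z_2,\ldots$ in $\B$ and send each point to the first of its nearest points among $z_1,\ldots,z_q$. The error at $\xi$ is at most $\|\xi\|_\B$ and tends to zero as $q\to\infty$, so dominated convergence applies.

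Let $K$ be the diameter of $Z$. For $z\in Z$, let $p_z=\PP(f(\xi)=z)$ and let $p_{z,n}$ be the proportion of indices $i\le n$ with $f(\xi_i)=z$. Set
\[
R_n=\frac1n\sum_{i=1}^n\|\xi_i-f(\xi_i)\|_\B^2,\qquad\Delta_n=1-\sum_{z\in Z}\min\{p_z,p_{z,n}\}.
\]

Hold the data fixed, and work on an auxiliary probability space. Draw a pair $(z,z')\in Z^2$ with marginal laws $(p_z)$ and $(p_{z,n})$, by putting mass $\min\{p_z,p_{z,n}\}$ on each $(z,z)$ and matching the remaining mass $\Delta_n$ in any way. Given the pair, draw $\zeta$ from the law of $\xi$ conditioned on $f(\xi)=z$, and draw $I$ uniformly from $\{i\le n:f(\xi_i)=z'\}$. Then $\zeta$ has the law of $\xi$, the index $I$ is uniform on $\{1,\ldots,n\}$, and $f(\xi_I)\ne f(\zeta)$ with probability at most $\Delta_n$.

The element $\wh\zeta=\wh\xi_I$ has the empirical law of $\wh\xi_1,\ldots,\wh\xi_n$, and
\[
\wh\zeta-\zeta=\big(\wh\xi_I-\xi_I\big)+\big(\xi_I-f(\xi_I)\big)+\big(f(\xi_I)-f(\zeta)\big)+\big(f(\zeta)-\zeta\big).
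\]
Propositions~\ref{pro:psi} and~\ref{pro:stability} and Minkowski's inequality give, for every realization of the data,
\begin{equation}\label{eq:master}
\|\wh M_{j,n}^k-M_j^k\|_\infty\le\|\wh m_{j,n}^k-m_j^k\|_\B\le C\Big(\sqrt{D_n}+\sqrt{R_n}+K\sqrt{\Delta_n}+\varepsilon\Big),
\end{equation}
where $C$ depends only on $j$, $k$ and the law of $\xi$.

By the strong law of large numbers, $R_n\to\E R_1\le\varepsilon^2$ and $\Delta_n\to0$ a.s. Under (A-2), the upper limit of the right-hand side of \eqref{eq:master} is thus at most $2C\varepsilon$ a.s. Likewise $\E R_n\le\varepsilon^2$, and $\E\Delta_n\to0$ because $0\le\Delta_n\le1$. Under (A-3), the upper limit of the $L^2(\PP)$ norm of the right-hand side is thus at most $2C\varepsilon$. Letting $\varepsilon\to0$ along a sequence proves both statements.
\end{proof}

\end{document}
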